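# Approximate Generation of Arbitrary Cavity States with One Nonlinearity and Linear Time-Invariant Coherent Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a quantum plant consisting of finitely many cavity modes and one further mode with a fixed scalar Hamiltonian nonlinearity. The nonlinearity may be any smooth, non-affine function with bounded derivatives, and every mode must have a field channel available for feedback. We show that a linear time-invariant coherent controller, built from ideal components, can maintain any state of the cavity modes to any accuracy, in the long-time average and from every initial state. Hence the optimal value of every bounded non-quadratic cost on the cavity is the bottom of its spectrum. The controller tolerates sufficiently small losses and errors in the nonlinearity. No bound on its order or gains is obtained. The result is illustrated with a Josephson junction in a cavity.

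## I. Introduction

In coherent feedback control, a quantum plant is connected through its input and output fields to a controller which is itself a quantum system. The theory is most complete for linear systems; e.g., see [3], [4]. A stable linear closed loop with vacuum inputs has a Gaussian steady state, and the generation of pure Gaussian states in this way is well understood [5].

The paper [2] adds a sector bounded non-quadratic Hamiltonian to a linear system and gives a robust stability condition. Petersen [1] bounds a time-averaged non-quadratic cost for such systems. His motivation is that the nonlinearity permits non-Gaussian states, such as cat states, and he proposes the design of coherent controllers generating them as a future application. This raises a basic question. Which states can be generated when the plant supplies the only nonlinearity and the controller is linear and time-invariant?

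The universality results known to us need more resources. Lloyd and Braunstein [6] use one fixed nonlinearity but switch Hamiltonians in time, and Guo and Peano [7] use a designed periodic potential. The time-independent constructions in [8], [9] design nonlinear couplings for the task. The recent bosonic version [10] has linear losses, but uses a designed Hamiltonian of degree up to twelve. Schemes based on a specified nonlinear element generate particular families, such as cat, Fock and cubic phase states; e.g., see [11]–[14].

In this paper, we show that every state of the cavity modes can be approximated, in the long-time average, if all plant modes are accessible. Any smooth non-affine nonlinearity with bounded derivatives suffices, however weak it is. Three difficulties separate this result from [6]. The loop has no external clock. The nonlinearity acts on one fixed quadrature. Also, finite-time approximations do not control a steady state, because rare excursions to high energy may dominate it.

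The proof uses the nonlinearity to build a stochastic clock inside the loop. The clock applies a sequence of effective potentials which resets and prepares the cavity, and each approximation comes with a compactness estimate for stationary states. We borrow the use of dilations for small-time control from [15], the idea of a dissipative timer from [16], adiabatic elimination from [9], [17], and secular averaging from [18]. The versions needed here are proved below.

The result is an existence theorem. It does not bound the controller order, the gains or the settling time. It also does not assign the state of the nonlinear mode itself, on which the cost in [1] is defined.

## II. Quantum Systems with a Single Nonlinearity

Let $x=(Q_1,P_1,Q_2,P_2,\dots)^T$ be a vector of quadratures, with $[x_k,x_l]=i\Theta_{kl}$ and $a_j=(Q_j+iP_j)/\sqrt2$. Here $\Theta$ is the standard symplectic matrix of the appropriate size. The notation $^*$ denotes the adjoint, and $\langle\cdot\rangle$ denotes quantum expectation.

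The plant has $n$ *cavity modes* and one *nonlinear mode*, whose position quadrature is denoted $z$. Its scattering matrix is the identity, its coupling vector $L$ is linear in $x$, and its Hamiltonian is
$$H=\tfrac12x^TMx+f(z), \tag{1}$$
where $M$ is real and symmetric. In terms of input and output field quadratures,
$$dx=\big(Ax+i[f(z),x]\big)dt+\mathsf B\,dw,\qquad dy=\mathsf Cx\,dt+dw, \tag{2}$$
where $\mathsf B=\Theta\mathsf C^T\Theta$ and $A=\Theta M+\frac12\mathsf B\mathsf C$.

Let $\mathcal F$ be the set of real $C^\infty$ functions on $\mathbb R$ whose derivatives of each positive order are bounded. We make two assumptions.

* **(A1)** $f\in\mathcal F$ and $f''\not\equiv0$. Any quadratic term is included in $M$.
* **(A2)** The matrix $\mathsf C$ is square and invertible, and all channels are available for feedback.

A *linear coherent controller* consists of finitely many linear cavities, a static symplectic transformation of fields, and constant field displacements. Its external inputs are in the vacuum. As in [4], the static components, which include squeezers, are ideal, and the connections have no delay. We write $\rho_c(t)$ for the state of the plant's cavity modes in closed loop.

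**Theorem 1.** *Assume (A1) and (A2). Let $\rho_*$ be any density operator of the cavity modes and let $\epsilon>0$. Then there is a linear coherent controller such that the linear part of the closed loop is Hurwitz and, for every initial state of the plant and controller,*
$$\limsup_{T\to\infty}\frac1T\int_0^T\|\rho_c(t)-\rho_*\|_1\,dt\le\epsilon. \tag{3}$$
*The closed loop has a stationary state, and every stationary state satisfies $\|\rho_c-\rho_*\|_1\le\epsilon$.*

*Moreover, there is a $\delta>0$, depending on the controller, such that these conclusions persist when $f$ is replaced by any $\tilde f\in\mathcal F$ with $\|\tilde f'-f'\|_\infty\le\delta$ and each mode suffers additional photon loss at a rate at most $\delta$.*

The condition $f''\not\equiv0$ is necessary, since otherwise a stable closed loop converges to a Gaussian state.

For a bounded self-adjoint operator $W$ on the cavity modes, consider the cost
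$$\mathcal C=\limsup_{T\to\infty}\frac1T\int_0^T\langle W(t)\rangle\,dt. \tag{4}$$
Choosing $\rho_*$ to nearly minimize $\operatorname{Tr}\rho_*W$ gives the following.

**Corollary 1.** *Under (A1) and (A2), the infimum of the bounds on $\mathcal C$ which linear coherent controllers can guarantee for all initial states is $\min\operatorname{spec}W$.*

## III. Proof of the Main Result

The proof rests on a sequence of lemmas. We first solve the problem with a periodic potential. We then replace the time dependence by a clock, the potentials by transitions on a graph, and the graph by the given nonlinearity. The letters $c,C$ denote positive constants which may change from line to line.

### A. Preliminary lemmas

**Lemma 1.** *Assume (A2) and adjoin finitely many modes to the plant. Let $M'$ be real and symmetric, $\ell$ a real linear form in $x$, and $L'$ a finite vector of linear couplings. For all but finitely many real $s$, some linear coherent controller gives the closed loop the Hamiltonian $\frac12x^T(M'+sI)x+\ell+f(z)$ and the coupling $L'$.*

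*Proof.* Give each new mode its own channel, so that (2) still holds with $\mathsf B$ and $\mathsf C$ invertible. Let $A',\mathsf B',\mathsf C'$ be the matrices of the desired system, whose input is $v$. Put $\mathsf F=\mathsf B^{-1}(A'-A)$ and $\mathsf G=\mathsf B^{-1}\mathsf B'$. The determinant of $\mathsf C+\mathsf F$ is a nonzero polynomial in $s$. Away from its zeros,
$$(\mathsf Cx+w,\ v)\longmapsto(w,\ \mathsf C'x+v),\qquad w=\mathsf Fx+\mathsf Gv, \tag{5}$$
is a well-defined linear map.

Write $\{x,\tilde x\}=x^T\Theta\tilde x$. The formulas for $A$ and $\mathsf B$ give
$$\{Ax+\mathsf Bw,\tilde x\}+\{x,A\tilde x+\mathsf B\tilde w\}=\{w,\tilde w\}-\{\mathsf Cx+w,\mathsf C\tilde x+\tilde w\}.$$
The same identity holds for the desired system, and $Ax+\mathsf Bw=A'x+\mathsf B'v$. Equating the right-hand sides shows that (5) is symplectic.

Use (5) as the static component. The loop is well posed, because $I-\mathsf F(\mathsf C+\mathsf F)^{-1}=\mathsf C(\mathsf C+\mathsf F)^{-1}$ is invertible. Its solution is $dw=\mathsf Fx\,dt+\mathsf G\,dv$. Finally, adding a constant to the input and subtracting it from the output produces any $\ell$. $\square$

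The intermediate systems act on $\mathbb C^d$ tensored with finitely many modes. Call such a system *admissible* if each coupling operator is either a linear form in $x$ or a $d\times d$ matrix, and
$$H=\tfrac12x^TMx+\sum_iE_i\otimes v_i(\ell_i^Tx).$$
Here the sum is finite, the $E_i$ are Hermitian matrices, the $\ell_i$ are real vectors, and $v_i\in\mathcal F$. The generator is
$$\mathcal G(X)=i[H,X]+\tfrac12\sum_k\big(L_k^*[X,L_k]+[L_k^*,X]L_k\big).$$
Thus $\mathcal G(x)=Ax+\Theta F$, where the *force* $F=\sum_i\ell_iE_i\otimes v_i'(\ell_i^Tx)$ is bounded. The system is *stable* if $A$ is Hurwitz.

A *matrix unit* is an operator $|\alpha\rangle\langle\alpha'|$ in the product Fock basis. Recall that a bound on the energy $\langle x^Tx\rangle$ defines a set of states which is compact in trace norm.

**Lemma 2.** *An admissible system generates a trace-preserving semigroup. A state is stationary if $\langle\mathcal G(X)\rangle=0$ for all matrix units $X$. If the system is stable, the following also hold.*

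*(a) Let $A^T\Sigma+\Sigma A=-I$, $Z=1+x^T\Sigma x$ and $\mathsf e=\langle Z\rangle^{1/2}$. Solutions with finite moments satisfy*
$$\dot{\mathsf e}\le-c\,\mathsf e+C\big(1+\langle F^TF\rangle^{1/2}\big), \tag{6}$$
*where $c,C$ depend only on the linear part and are locally uniform in it. If the linear part is a direct sum, (6) holds for each summand with its own components of $F$.*

*(b) The time averages of any solution are relatively compact, and their limit points as $T\to\infty$ are stationary.*

*(c) Every stationary state has finite moments of all orders. It satisfies $\langle\mathcal G(X)\rangle=0$ whenever $X$ and $X^*$ are continuous on the Schwartz space $\mathcal S$.*

*Proof.* We use the standard Lyapunov method; cf. [19]. Let $N=1+x^Tx$ and $G=-iH-\frac12\sum L_k^*L_k$. The generator maps a polynomial in $x$ to a sum of monomials of no higher degree, with smooth bounded coefficients. Hence $\mathcal G(N^l)\le C_lN^l$ on $\mathcal S$, and the same holds with $-H$ in place of $H$.

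These estimates survive truncation of $G$ and $G^*$ in the Fock basis. Passing to the limit gives mutually adjoint contraction semigroups $e^{tG}$ and $e^{tG^*}$ which preserve $\mathcal S$. Define $\rho(t)$ by iterating
$$\rho(t)=e^{tG}\rho\,e^{tG^*}+\sum_k\int_0^te^{sG}L_k\,\rho(t-s)L_k^*e^{sG^*}ds. \tag{7}$$
Induction on the iterates gives $\langle N^l\rangle_t\le e^{C_lt}\langle N^l\rangle_0$. So states with finite moments keep this property and satisfy $\frac d{dt}\langle X\rangle=\langle\mathcal G(X)\rangle$ for the operators in (c). Such states are dense, so the trace is always preserved.

Suppose that $\langle\mathcal G(X)\rangle=0$ for matrix units. By continuity this holds for $X=|\varphi\rangle\langle\varphi'|$ with $\varphi,\varphi'\in\mathcal S$. Differentiating $\langle e^{tG^*}\varphi',\rho\,e^{tG^*}\varphi\rangle$ shows that the constant function $\rho$ solves (7) as a form on $\mathcal S$. It therefore dominates each iterate, and $\rho\ge\rho(t)$. The traces agree, so $\rho$ is stationary.

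In the stable case, $\mathcal G(Z)=-x^Tx+\text{const}+(x^T\Sigma\Theta F+\text{h.c.})$, and the Cauchy–Schwarz inequality gives (6). The leading term of $\mathcal G(Z^l)$ is $-l\sum_kx_kZ^{l-1}x_k$, so $\mathcal G(Z^l)\le-c_lZ^l+C_l$. Now approximate an arbitrary initial state by states with finite moments. Contractivity in trace norm and lower semicontinuity of moments give (b) and (c). $\square$

The last argument will also be used for periodic systems. An eventual energy bound for all solutions with finite moments holds for every periodic solution.

Fix a purification $\psi$ of $\rho_*$ on $2n$ modes, called the *register*. For a system containing the register, define its error by
$$\mathcal E=\sup\big\langle I-|\psi\rangle\langle\psi|\big\rangle,$$
where the supremum is over stationary states. For a periodic system, we average over a period and take the supremum over solutions of that period.

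We will repeatedly use one observation. If the stationary states of a sequence of systems are relatively compact, and their limit points are stationary for a limiting system, then $\limsup\mathcal E$ is at most the error of that system. The same holds for marginals containing the register, and for periodic solutions.

**Lemma 3.** *For admissible systems, stability together with $\mathcal E<\epsilon$ is preserved by sufficiently small changes of $M$ and the $E_i$, and by adding finitely many sufficiently small couplings. It is also preserved by sufficiently small uniform changes of the $v_i'$, with $v_i(0)$ fixed.*

*Proof.* Let the perturbations tend to zero. Stability is an open condition, and (6) bounds the stationary energies uniformly. For each matrix unit, $\mathcal G(X)$ converges in norm. Hence limit states are stationary by Lemma 2. $\square$

### B. A periodic solution of the problem

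Let $p=2n+1$. The *base system* has a chain of modes $1,\dots,p$ and a *sink* mode $p+1$. The register consists of modes $2,\dots,p$. The Hamiltonian is
$$K=\tfrac12\big(Q_{p+1}^2+P_{p+1}^2\big)+\omega\sum_{j=1}^p\Big(\tfrac12P_j^2+\tfrac32Q_j^2+Q_jQ_{j+1}\Big),$$
and the couplings are $\sqrt\gamma\,a_j$ for $j\le p$, and $\sqrt\kappa\,a_{p+1}$. We write $\mathcal G_0$ for its generator and put $q=Q_1$.

This system is stable when $0<\omega<1$ and $\gamma,\kappa>0$. Indeed, eliminating the momenta from its drift gives a second-order equation with positive definite mass, damping and stiffness matrices.

A *kick* is an instantaneous unitary $e^{-iv(q)}$. A *schedule* is a periodically repeated finite list of kicks and of intervals on which a potential $v(q)$, possibly zero, is added to $K$. Convergence of Gaussian channels will mean convergence of their transition matrices and noise covariances. It implies convergence on each state.

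**Lemma 4.** *Fix $\omega,\kappa>0$ and let $\gamma=0$. The following are limits of sequences of free evolutions and quadratic kicks $e^{isq^2}$, with total duration tending to zero: every linear symplectic transformation of the chain, and every gate $e^{i\ell Q_{p+1}}$ with $\ell$ a real linear form in the chain variables.*

*Proof.* The symplectic transformations obtainable as such limits form a closed semigroup $\mathcal U$. Let $\mathfrak g$ be the Lie algebra of the closed group $\mathcal U\cap\mathcal U^{-1}$, regarded as a space of quadratic Hamiltonians.

Suppose that $U_\lambda\in\mathcal U\cap\mathcal U^{-1}$ acts only on the chain, $h_\lambda\in\mathfrak g$, $t_\lambda\downarrow0$, and
$$t_\lambda U_\lambda^*KU_\lambda-h_\lambda\to h. \tag{8}$$
Then $e^{-ish}\in\mathcal U$ for $s\ge0$. Indeed, $U_\lambda$ leaves the damping unchanged. Trotter's formula therefore approximates the time-$s$ evolution with the Hamiltonian on the left of (8) and damping rate $t_\lambda\kappa$, in a duration arbitrarily close to $st_\lambda$.

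Assume inductively that $\mathfrak g$ contains $Q_j^2$, all quadratic forms in the modes before $j$, and all products of $Q_j$ with linear forms in those modes. This holds for $j=1$. For $j\le p$, apply (8) three times, with $\lambda\to\infty$.

1. Use $P_j\mapsto P_j\pm\lambda Q_j$ and $t_\lambda=1/(\omega\lambda)$, and cancel the $Q_j^2$ term. This gives $\pm\frac12(Q_jP_j+P_jQ_j)$, so dilations of mode $j$ are available.
2. Use the dilation $P_j\mapsto\lambda P_j$ and $t_\lambda=1/(\omega\lambda^2)$, and add $\frac12Q_j^2$. This gives $\frac12(Q_j^2+P_j^2)$, which belongs to $\mathfrak g$ because its flow is periodic.
3. Use the dilations $Q_j\mapsto\pm\lambda Q_j$ and $t_\lambda=1/(\omega\lambda)$, and cancel $Q_j^2$ and, if present, $Q_{j-1}Q_j$. This gives $\pm Q_jQ_{j+1}$.

Commutators now give all quadratic forms in modes $1,\dots,j$, and all products of their linear forms with $Q_{j+1}$. Finally, $[Q_jQ_{j+1},P_jQ_{j+1}]=iQ_{j+1}^2$. This completes the induction. $\square$

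**Lemma 5.** *For each $\epsilon>0$, there are a stable base system and a schedule of free evolutions and kicks, with all $v\in C_c^\infty(\mathbb R)$, such that $\mathcal E<\epsilon$.*

*Proof.* *Preparation.* Write $\psi=e^{-ih}|0\rangle$ with $h$ bounded and self-adjoint. The Weyl operators span a strongly dense $*$-algebra. Kaplansky's density theorem and Trotter's formula therefore give a finite product $U$ of unitaries $e^{is\cos(\ell+\theta)}$ such that $|\langle\psi|U|0\rangle|^2>1-\epsilon$. Here each $\ell$ is a nonzero linear form in the register. Each factor is a cosine kick conjugated by a symplectic transformation of the chain.

*Reset.* Suppose for the moment that $\omega=\gamma=0$ and that the gates of Lemma 4 are exact. Free evolution then rotates and damps the sink, and leaves the chain unchanged. Up to errors which vanish with $\kappa$, these rotations allow us to apply
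$$e^{-iQ_jP_{p+1}}\,e^{iP_jQ_{p+1}}\,e^{-iQ_jP_{p+1}}.$$
This swaps mode $j$ with the sink, up to a sign. Do so for $j=1,\dots,p$, waiting a time $\kappa^{-2}$ before each swap and after the last. As $\kappa\to0$, the resulting Gaussian channel converges to replacement by the vacuum.

Let one cycle consist of this reset, then $U$, then an idle time $\kappa^{-3}$. Take a sequence $\kappa\to0$. For each $\kappa$, choose $\omega>0$ sufficiently small, then approximate the gates by Lemma 4, and then choose $\gamma>0$ sufficiently small. The errors in all Gaussian parts of the cycle can thus be made to tend to zero, uniformly during the idle time.

The transition matrix of the reset tends to zero. The other Gaussian parts stay bounded, and the fixed cosine kicks change $x$ by bounded operators. So eventually a cycle satisfies
$$\langle x^Tx\rangle^{1/2}_{\rm end}\le\tfrac12\langle x^Tx\rangle^{1/2}_{\rm start}+C, \tag{9}$$
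with $C$ independent of $\kappa$. Periodic solutions therefore start with uniformly bounded energy, and tend to the vacuum after the reset. Their register state tends to $U|0\rangle$ throughout the idle time, whose share of the cycle tends to one. Fix a cycle for which (9) holds and $\mathcal E<\epsilon$.

*Truncation.* Replace each kick potential $v(q)$ by $v(q)\chi(q/R)$, where $\chi\in C_c^\infty$ equals one on $[-1,1]$. This may destroy (9), so we also insert a pause. The new period consists of free evolution for a time $c^{-1}\log R$, with $c$ from (6), followed by $\lfloor\sqrt R\rfloor$ truncated cycles.

Each kick increases $\mathsf e$ by at most $CR$, and the number of kicks per unit time is bounded. By (6), periodic solutions have $\mathsf e\le CR$ at all times. Hence $\mathsf e\le C$ at the end of the pause, with $C$ independent of $R$.

Start the untruncated cycles from this same state. By (9), their energy is bounded uniformly in time and in $R$. On this solution, truncating one kick changes the state by at most $4\Pr(|q|>R)^{1/2}\le C/R$ in trace norm. By telescoping, the two solutions differ by $O(R^{-1/2})$ throughout the $\lfloor\sqrt R\rfloor$ cycles.

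Now average the untruncated states over the starting times of these cycles. The averages are relatively compact, and their limit points are fixed by the untruncated cycle. The pause occupies a vanishing share of the period. Thus $\mathcal E<\epsilon$ for large $R$. $\square$

### C. An autonomous clock

Call a potential *elementary* if, for some real $h,\alpha,s$,
$$v(y)=h^2\,\frac{y-\alpha+s}{1+(y-\alpha)^2}. \tag{10}$$
A *clocked system* adjoins levels $|j\rangle$, $j\in\mathbb Z/J\mathbb Z$, to the base system. Its Hamiltonian is $K+\sum_j|j\rangle\langle j|\otimes v_j(q)$, with elementary $v_j$, and it has the additional couplings $\sqrt r\,|j+1\rangle\langle j|$.

The diagonal blocks of a stationary state satisfy
$$\operatorname{Tr}\rho_j\big(\mathcal G_0(X)+i[v_j(q),X]\big)+r\operatorname{Tr}(\rho_{j-1}-\rho_j)X=0 \tag{11}$$
for all matrix units $X$. Conversely, positive solutions of (11) with total trace one define block diagonal stationary states.

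**Lemma 6.** *For each $\epsilon>0$, there is a stable clocked system with $J$ a power of two and $\mathcal E<\epsilon$.*

*Proof.* Taking $h^2$ proportional to $1/|s|$ and letting $s\to\pm\infty$ in (10) gives every real multiple of $1/(1+(y-\alpha)^2)$. These translates span a dense subspace of $C_0^1(\mathbb R)$, by Hahn–Banach and the fact that their Fourier transforms have no zeros. So finite sums of elementary potentials are dense in $C_0^1(\mathbb R)$.

Modify the schedule of Lemma 5 in four successive steps.

1. Replace each kick by the potential $v/t$ acting for a short time $t$.
2. Approximate each potential in $C^1$ by a finite sum of elementary ones.
3. Use Trotter's formula to apply one elementary potential at a time.
4. Move the switching times to dyadic fractions of the period $T$.

In each approximation the potentials are bounded operators, and the propagators converge strongly, both over a period and at almost every intermediate time. Also, $\int_0^T\|v_t'\|_\infty dt$ stays bounded, so (6) makes the periodic solutions relatively compact. Each step can therefore preserve $\mathcal E<\epsilon$.

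Divide the period into $J$ equal intervals, let $v_j$ be the potential on interval $j$, and put $r=J/T$. In a stationary state each $J\rho_j$ is a density operator, and
$$J\rho_j=(I-\mathcal L_j/r)^{-1}J\rho_{j-1},$$
where $\mathcal L_j$ generates the evolution of base states with potential $v_j$. Testing with $Z$ gives
$$(r+c)\operatorname{Tr}J\rho_jZ\le r\operatorname{Tr}J\rho_{j-1}Z+C.$$
At a maximizing $j$, this bounds the energies uniformly in $J$. By the exponential formula for semigroups, every limit as $J\to\infty$ is a periodic solution of the schedule. Hence $\mathcal E<\epsilon$ for large $J$. $\square$

### D. Producing the potentials on a graph

Consider levels $|\nu\rangle$ indexed by the cube $\{0,1\}^m$. Given $\beta\in\mathbb R$, let $D$ be the diagonal matrix with entries
$$D(\nu)=0,\ -1,\ 1,\ \beta\qquad\text{for}\qquad\nu_1\nu_2=10,\ 00,\ 01,\ 11,$$
respectively. For a directed edge $e$ from $e^-$ to $e^+$, put $\sigma_e=|e^+\rangle\langle e^-|$.

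A *graph system* adjoins to a stable base system these levels and one mode $d_e$ for each edge in a chosen set. With $N_e=d_e^*d_e$, its Hamiltonian is
$$K+\Lambda qD+\sum_e\big(\delta_eN_e+g_e(\sigma_ed_e^*+\sigma_e^*d_e)\big). \tag{12}$$
The parameters are real, and the additional couplings are $\sqrt{\Gamma_e}\,d_e$ with $\Gamma_e>0$. Such a system is admissible and stable.

It is convenient to allow also *jump edges*. These have no mode, and contribute only a coupling $\sqrt{r_e}\,\sigma_e$.

**Lemma 7.** *If a graph system with jump edges has $\mathcal E<\epsilon$, then so does one without jump edges.*

*Proof.* Replace one jump edge by a mode $d$ with $\delta_e=0$, $4g^2=r_e\Gamma$ and $\Gamma\to\infty$. In a stationary state,
$$\Gamma\langle d^*d\rangle=ig\langle\sigma^*d-\sigma d^*\rangle\le2|g|\langle d^*d\rangle^{1/2}, \tag{13}$$
so $\langle d^*d\rangle\to0$. By (6), the other modes have uniformly bounded energy.

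Let $\mathcal G'$ be the generator with this edge omitted, and let $Y$ be a finite combination of its matrix units. Then
$$\mathcal G(Yd)=\mathcal G'(Y)d-\tfrac\Gamma2Yd+ig\big([\sigma,Y]d^*d+[\sigma^*,Y]d^2-Y\sigma\big).$$
Take expectations and multiply by $2g/\Gamma$. Cauchy–Schwarz gives $g\langle Yd\rangle=-\frac i2r_e\langle Y\sigma\rangle+o(1)$. Substitute this and its adjoint into
$$0=\langle\mathcal G'(X)\rangle+ig\big\langle[\sigma^*,X]d+[\sigma,X]d^*\big\rangle.$$
The limit is the stationary equation with the jump edge. So $\mathcal E<\epsilon$ for large $\Gamma$. Repeat for each jump edge. $\square$

**Lemma 8.** *For each $\beta\in\mathbb R$ and $\epsilon>0$, there is a graph system with $\mathcal E<\epsilon$.*

*Proof.* Take the system of Lemma 6, with parameters $h_j,\alpha_j,s_j$ and $J=2^{m-2}$. Label the last $m-2$ bits by $j\in\mathbb Z/J\mathbb Z$ using a cyclic Gray code, so that consecutive labels differ in one bit.

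Let $\Gamma=\eta\Lambda$, with $\eta>0$ small and $\Lambda$ large. For each $j$, use the following edges. Both modes have damping rate $\Gamma$.

| Edge | Type | Parameters |
|---|---|---|
| $(10,j)\to(00,j)$ | mode $d_j$ | $g_e=\sqrt\Lambda\,h_j$, $\ \delta_e=\Lambda(s_j+\alpha_j)$ |
| $(00,j)\to(01,j)$ | mode $d_j'$ | $g_e=\Lambda\sqrt{1+s_j^2}$, $\ \delta_e=-2\Lambda\alpha_j$ |
| $(00,j)\to(10,j)$ | jump | rate $\Gamma$ |
| $(01,j)\to(11,j)$ | jump | rate $\Gamma$ |
| $(11,j)\to(10,j)$ | jump | rate $\Gamma$ |
| $(10,j)\to(10,j+1)$ | jump | rate $r$ |

Let $|{\rm vac}\rangle$ be the vacuum of all edge modes, and define
$$|0_j\rangle=|10,j\rangle|{\rm vac}\rangle,\qquad|1_j\rangle=|00,j\rangle d_j^*|{\rm vac}\rangle,\qquad|2_j\rangle=|01,j\rangle d_j^*d_j'^*|{\rm vac}\rangle.$$
The Hamiltonian preserves the span of these three vectors, tensored with the base space. For a stationary state $\rho$, put
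$$\rho^j_{ab}=\langle a_j|\rho|b_j\rangle,\qquad\Pi=I-\sum_j|0_j\rangle\langle0_j|,\qquad\mathsf p=\langle\Pi\rangle.$$
Below, $O(\cdot)$ refers to $\Lambda\to\infty$ at fixed $\eta$, uniformly over stationary states. The constants $C$ are independent of both $\eta$ and $\Lambda$.

*Step 1: excited states are rare.* Let $\phi_j=\langle i[H,d_j^*d_j]\rangle$, and let $\Pi_\nu$ project onto level $\nu$. The operators
$$d_j^*d_j-\Pi_{00,j}-\Pi_{01,j},\qquad d_j'^*d_j'-\Pi_{01,j},\qquad\Pi_{11,j}$$
commute with $H$. Stationarity therefore gives
$$\phi_j=\Gamma\langle d_j^*d_j\rangle=\Gamma\langle\Pi_{00,j}+\Pi_{01,j}\rangle,\qquad\langle d_j'^*d_j'\rangle=\langle\Pi_{01,j}\rangle=\langle\Pi_{11,j}\rangle.$$
Consequently,
$$\Gamma\mathsf p\le4\sum_j\phi_j. \tag{14}$$
As in (13), $\phi_j\le4h_j^2/\eta$. So $\mathsf p=O(\Lambda^{-1})$. By (6), the base system has $\langle Z\rangle\le C(1+\Lambda^2\mathsf p)=O(\Lambda)$.

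*Step 2: the effective potential.* Define
$$\Phi_j^\eta(y)=\begin{bmatrix}s_j+\alpha_j-y-i\eta&\sqrt{1+s_j^2}\\ \sqrt{1+s_j^2}&s_j-\alpha_j+y-\frac32i\eta\end{bmatrix}.$$
Since $\det\Phi_j^0=-1-(y-\alpha_j)^2$, the inverse of $\Phi_j^0$ is bounded on all of $\mathbb R$. For small $\eta$, the first row $(w_1,w_2)$ of $(\Phi_j^\eta)^{-1}$ is therefore bounded, together with all its derivatives. By (10), the function $v_j^\eta=-h_j^2w_1$ satisfies $\|v_j^\eta-v_j\|_\infty\le C\eta$.

Let $\mathcal L_0$ be the predual of $\mathcal G_0$. For $a=1,2$, the $(a,0)$ block of the stationary equation is
$$0=\mathcal L_0\rho^j_{a0}-i\Lambda\sum_{b=1}^2\Phi_j^\eta(q)_{ab}\,\rho^j_{b0}-i\sqrt\Lambda\,h_j\big(\delta_{a1}\rho^j_{00}-\rho^j_{a1}\big)-\tfrac r2\rho^j_{a0}+\mathcal R_a. \tag{15}$$
Here $\mathcal R_a$, for $a=0,1,2$, is the sum of $\langle a_j|L\rho L^*|0_j\rangle$ over the couplings of rate $\Gamma$. For each such coupling, $L^*|a_j\rangle$ lies in the range of $\Pi$. Hence $\|\mathcal R_a\|_1\le C\Gamma\mathsf p$. For $a=1,2$, we also have $\|\rho^j_{a0}\|_1\le\mathsf p^{1/2}$ and $\|\rho^j_{a1}\|_1\le\mathsf p$.

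Let $X$ be the identity or a matrix unit of the base system. The operator $\mathcal G_0(Xw_a(q))$ has at most linear growth in $x$, so
$$\big|\operatorname{Tr}\mathcal G_0(Xw_a(q))\rho^j_{a0}\big|\le C_X\langle Z\rangle^{1/2}\mathsf p^{1/2}=O(1).$$
Pair (15) with $Xw_a(q)$ and sum over $a$. This gives
$$\sqrt\Lambda\,h_j\operatorname{Tr}X\rho^j_{10}=\operatorname{Tr}Xv_j^\eta(q)\rho^j_{00}+O(\Lambda^{-1/2}). \tag{16}$$

*Step 3: a bound uniform in $\eta$.* Let $\sigma$ belong to the first edge in the table. Then
$$\phi_j=-2\sqrt\Lambda\,h_j\operatorname{Im}\langle\sigma^*d_j\rangle,\qquad(I-\Pi)\sigma^*d_j=|0_j\rangle\langle1_j|.$$
Also, $|\langle\Pi\sigma^*d_j\rangle|\le\mathsf p^{1/2}\langle d_j^*d_j\rangle^{1/2}=O(\Lambda^{-1})$. Since $v_j$ is real, (16) with $X=I$ gives $\phi_j\le C\eta+O(\Lambda^{-1/2})$.

Now let $\eta\to0$ along a sequence, and let $\Lambda\to\infty$ sufficiently fast. By a diagonal choice, the remainder in (16) tends to zero for every $X$, and $\phi_j\le C\eta$. Then (14) improves to
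$$\Gamma\mathsf p\le C\eta,\qquad\Lambda\langle|D|\rangle\le C\Lambda\mathsf p\le C. \tag{17}$$

*Step 4: compactness.* The second bound in (17) controls the mean absolute force on the base system. Let $\chi(\xi)=\langle e^{i\xi^Tx}\rangle$ be the characteristic function of the base variables. Stationarity, tested with $e^{i\xi^Tx}$, gives
$$|(A^T\xi)\cdot\nabla\chi(\xi)|\le C|\xi|^2+|\xi|\,\Lambda\langle|D|\rangle.$$
Integrating along $e^{tA^T}\xi$ yields $|\chi(\xi)-1|\le C(|\xi|+|\xi|^2)$.

Thus the position and momentum distributions are uniformly tight. The product of a position projection and a momentum projection onto bounded sets is a compact operator. It follows that the base marginals are relatively compact. So are the operators $\rho^j_{00}$, which they dominate.

Finally, the $(0,0)$ block of the stationary equation is
$$0=\mathcal L_0\rho^j_{00}-i\sqrt\Lambda\,h_j(\rho^j_{10}-\rho^j_{01})+r(\rho^{j-1}_{00}-\rho^j_{00})+\mathcal R_0.$$
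By (16), its adjoint and (17), every limit of $(\rho^j_{00})_j$ solves (11) and has total trace one. Hence $\mathcal E<\epsilon$ eventually. Lemma 7 removes the jump edges. $\square$

### E. Realization with the given nonlinearity

Take modes $b_1,\dots,b_m$, with Fock states $|\nu\rangle$ for $\nu\in\mathbb N_0^m$. For $\theta\in\mathbb R$ and $\tau\in(0,\infty)^m$, put
$$u=\sum_k\sqrt{\tau_k}\,(b_k+b_k^*),\qquad V(\nu)=\langle\nu|f(\theta+u)|\nu\rangle,\qquad V'(\nu)=\langle\nu|f'(\theta+u)|\nu\rangle.$$
We also regard $V$ and $V'$ as diagonal operators. Let $1_k$ be the $k$th unit vector.

**Lemma 9.** *Assume (A1). For almost every $(\theta,\tau)$ and every $k$, the numbers $V(\nu+1_k)-V(\nu)$, $\nu\in\mathbb N_0^m$, are nonzero and pairwise distinct.*

*Proof.* In terms of the Laguerre polynomials $\mathsf L_l$,
$$\langle\nu|e^{i\xi u}|\nu\rangle=\prod_ke^{-\tau_k\xi^2/2}\,\mathsf L_{\nu_k}(\tau_k\xi^2).$$
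Let $f_t$ be the convolution of $f$ with a centered Gaussian of variance $t$. Then
$$V(\nu)=\Big[\prod_k\mathsf L_{\nu_k}(-\tau_k\partial_\theta^2)\Big]f_{\tau_1+\dots+\tau_m}(\theta), \tag{18}$$
which is real analytic in $(\theta,\tau)$.

By (A1), $f$ is not a polynomial. So the support of the distribution $\hat f$ contains some $\xi_0\ne0$. If a finite sum $\sum c_\nu V(\nu)$ vanishes identically, Fourier transformation in $\theta$ gives $\sum c_\nu\prod_k\mathsf L_{\nu_k}(\tau_k\xi_0^2)=0$ for all $\tau$. Hence every $c_\nu$ is zero.

Each of the countably many equalities to be excluded is therefore a nontrivial analytic equation, and holds only on a null set. $\square$

**Lemma 10.** *Assume (A1). For each $\epsilon>0$, there is a stable system of modes with linear couplings and $\mathcal E<\epsilon$, whose Hamiltonian is a polynomial of degree at most two plus $f(\tilde z)$. Here $\tilde z$ is a nonconstant real affine function of the quadratures outside the register.*

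*Proof.* *Step 1: choice of parameters.* Since $\hat f$ is not supported at zero, there is a $\theta_*$ with $f_3'''(\theta_*)\ne0$. Formula (18) extends continuously to $\tau=(1,2,0,\dots,0)$. At this point, for $\nu_1\nu_2=10,00,01,11$, the respective values of $V'$ are
$$f_3'+f_3''',\qquad f_3',\qquad f_3'+2f_3''',\qquad f_3'+3f_3'''+2f_3^{(5)}.$$
Evaluate these derivatives at $\theta_*$. Take the graph system of Lemma 8 with $\beta=2+2f_3^{(5)}/f_3'''$, and put $\lambda=\Lambda/f_3'''$ and $V_0=f_3'+f_3'''$. Then $\lambda(V'-V_0)=\Lambda D$ on the cube.

Move $(\theta,\tau)$ to a nearby point satisfying Lemma 9, and take $\gamma_0>0$. Define the *modified graph system* by replacing $\Lambda D$ in (12) with $\lambda(V'-V_0)$, and adding the separate couplings
$$\sqrt{\gamma_0\nu_k}\,|\nu-1_k\rangle\langle\nu| \tag{19}$$
for $\nu$ in the cube. By Lemma 3, we may fix these choices so that its error is less than $\epsilon$.

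Suppose that edge $e$ changes bit $k(e)$ by $\varsigma_e=\pm1$. Let $b_e=b_{k(e)}^*$ if $\varsigma_e=1$, and $b_e=b_{k(e)}$ otherwise. Define
$$\Delta_e=V(e^+)-V(e^-),\qquad X_e=b_ed_e^*+b_e^*d_e,\qquad\Xi_k=b_k^*b_k-\sum_{k(e)=k}\varsigma_eN_e.$$
Each $\Delta_e$ is nonzero, and each $X_e$ commutes with each $\Xi_k$.

Fix rationally independent numbers $\zeta_k$. On the base modes and the modes $b_k,d_e$, consider
$$\begin{aligned}H={}&K-\lambda V_0q+\Omega\sum_k\zeta_k\Xi_k+\sum_e\big((\delta_e-\mu\Delta_e)N_e+g_eX_e\big)\\&+\mu f(\tilde z),\qquad\qquad\tilde z=\theta+u+\lambda q/\mu.\end{aligned} \tag{20}$$
The couplings are those of the base system, together with $\sqrt{\Gamma_e}\,d_e$ and $\sqrt{\gamma_0}\,b_k$. We will let $\Omega\to\infty$ and then $\mu\to\infty$.

*Step 2: energy bounds.* The linear part is a direct sum of the base system and the remaining modes. The force on the base system is $\lambda(f'(\tilde z)-V_0)$. By (6), its stationary energy is bounded uniformly in $\Omega$ and $\mu$.

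For the remaining modes, let
$$N'=\sum_kb_k^*b_k+\sum_eN_e,\qquad\tilde N=N'-\sum_e\frac{(1+\varsigma_e)g_e}{\mu\Delta_e}X_e.$$
With $j_e=ig_e(b_e^*d_e-b_ed_e^*)$, direct calculation gives
$$\mathcal G(N')=-\gamma_0\sum_kb_k^*b_k-\sum_e\Gamma_eN_e+\sum_e(1+\varsigma_e)j_e+i\mu[f(\tilde z),N'],$$
$$\mathcal G\Big(\frac{g_eX_e}{\mu\Delta_e}\Big)=j_e+\frac{ig_e}{\Delta_e}[f(\tilde z),X_e]+\frac1\mu Y_e.$$
Here $Y_e$ is a quadratic polynomial in these modes, independent of $\Omega$ and $\mu$. The commutator $[f(\tilde z),X_e]$ is $f'(\tilde z)$ times a linear form in $d_e,d_e^*$. Therefore, for large $\mu$,
$$\mathcal G(\tilde N)\le-cN'+C+i\mu\Big[f(\tilde z),\sum_k\Xi_k\Big], \tag{21}$$
with $c,C$ independent of $\Omega$ and $\mu$.

For large $\mu$, the quadratic form of $\tilde N$ is positive definite. The same calculation with the term $f(\tilde z)$ omitted shows that (20) is stable. The last term of (21) has at most linear growth in the $b_k,b_k^*$. So at fixed $\mu$, stationary energies are bounded uniformly in $\Omega$.

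*Step 3: the limit $\Omega\to\infty$.* Let $\rho_\mu$ be a limit of stationary states, and let $\mathcal G_\mu$ be the generator with $\Omega=0$. Each matrix unit $X$ is an eigenoperator of commutation with $\sum\zeta_k\Xi_k$. By rational independence, its eigenvalue vanishes only if $X$ commutes with every $\Xi_k$.

Dividing the stationary equation by $\Omega$ thus shows that $\rho_\mu$ commutes with every $\Xi_k$. For matrix units which commute with every $\Xi_k$, the undivided equation gives $\operatorname{Tr}\rho_\mu\mathcal G_\mu(X)=0$.

The expectation of the last term of (21) converges, since that term has linear growth and the energies are bounded. Its limit is zero, because $\rho_\mu$ commutes with $\sum\Xi_k$. Lower semicontinuity now gives $\operatorname{Tr}\rho_\mu N'\le C/c$, uniformly in $\mu$.

*Step 4: the limit $\mu\to\infty$.* By Taylor's theorem,
$$\big|\mu f(\tilde z)-\mu f(\theta+u)-\lambda qf'(\theta+u)\big|\le Cq^2/\mu.$$
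In the equation $\operatorname{Tr}\rho_\mu\mathcal G_\mu(X)=0$, both $\rho_\mu$ and $X$ commute with the $\Xi_k$. We may therefore replace $f(\theta+u)$ and $f'(\theta+u)$ by their diagonal parts. This gives
$$\operatorname{Tr}\rho_\mu\big(i\mu[H_1,X]+\mathcal G_1(X)\big)=O(1/\mu),\qquad H_1=V-\sum_e\Delta_eN_e.$$
Here $\mathcal G_1$ has the same couplings as (20), and Hamiltonian $K+\lambda q(V'-V_0)+\sum_e(\delta_eN_e+g_eX_e)$.

The operator $H_1$ is diagonal in the Fock basis. As in Step 3, any limit $\rho$ of the $\rho_\mu$ commutes with $H_1$ and the $\Xi_k$. It satisfies $\operatorname{Tr}\rho\,\mathcal G_1(X)=0$ for matrix units commuting with these operators.

In this equation, terms which do not commute with $H_1$ have zero expectation and may be dropped. By Lemma 9, the only surviving part of $b_ed_e^*$ is $\sigma_ed_e^*$. For the same reason, the coupling $\sqrt{\gamma_0}\,b_k$ splits into the separate couplings (19), now with $\nu\in\mathbb N_0^m$. The resulting generator commutes with conjugation by $e^{itH_1}$ and $e^{it\Xi_k}$. Its stationary equation therefore holds for all other matrix units as well.

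*Step 5: confinement to the cube.* No edge touches a level $\nu$ outside the cube. Sum the diagonal entries of its block equation against a smooth cutoff in the photon number of the base and edge modes. On this block, the generator of those modes is linear. Applied to the cutoff, it is uniformly bounded and tends strongly to zero as the cutoff is removed. Thus the level probabilities satisfy
$$|\nu|\,p_\nu=\sum_k(\nu_k+1)\,p_{\nu+1_k},\qquad|\nu|=\sum_k\nu_k.$$
Let $\pi_l$ be the probability of being outside the cube with $|\nu|=l$. Summation gives $l\pi_l\le(l+1)\pi_{l+1}$. The energy bound gives $\sum l\pi_l<\infty$, so every $\pi_l$ is zero.

By Lemma 2, $\rho$ is a stationary state of the modified graph system. Hence $\limsup_\mu\limsup_\Omega\mathcal E<\epsilon$. Fix suitable finite $\mu$ and $\Omega$. Dividing the generator by $\mu$ preserves stability and stationary states, and makes the coefficient of $f$ equal to one. $\square$

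**Proof of Theorem 1.** Apply Lemma 10 with $\epsilon^2/4$ in place of $\epsilon$. An affine symplectic change of the variables outside the register turns $\tilde z$ into a position quadrature. Constants which then appear in the couplings can be absorbed into a linear Hamiltonian term.

Identify this quadrature with $z$, and identify the $n$ register modes carrying $\rho_*$ with the cavity modes. All remaining modes belong to the controller. Lemma 1 realizes this system up to an arbitrarily small quadratic perturbation. By Lemma 3, the closed loop is stable and has $\mathcal E<\epsilon^2/4$. The same lemma provides $\delta$, since additive constants in $\tilde f$ have no effect.

By Lemma 2(b), stationary states exist and every solution satisfies
$$\limsup_{T\to\infty}\frac1T\int_0^T\big\langle I-|\psi\rangle\langle\psi|\big\rangle_t\,dt\le\mathcal E.$$
Also, $\|\rho_c(t)-\rho_*\|_1\le2\langle I-|\psi\rangle\langle\psi|\rangle_t^{1/2}$. Jensen's inequality gives (3). $\square$

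## IV. Illustrative Example

Consider the Josephson junction in a resonant cavity from [1]. In the present notation, $a_1$ is the cavity mode and
$$z=\frac{a_2+a_2^*}{\sqrt2},\qquad f(z)=-\cos z,\qquad L=\begin{bmatrix}4a_1\\4a_2\end{bmatrix}.$$
Assumption (A1) holds, and (A2) holds with $\mathsf C=4I$. Formula (18) becomes
$$V(\nu)=-\cos\theta\,\prod_ke^{-\tau_k/2}\,\mathsf L_{\nu_k}(\tau_k).$$
In Lemma 10, one can take $\theta_*=\pi/2$, which gives $\beta=0$.

Let $W=(-1)^{a_1^*a_1}$. Its expectation is a positive multiple of the cavity's Wigner function at the origin. By Corollary 1, the infimum of the guaranteed cost (4) is $-1$, the lowest value allowed by quantum mechanics. Theorem 1 also allows the target to be specified completely, for instance as an odd cat state of any amplitude. These conclusions hold for every nonzero Josephson energy. At zero Josephson energy, every stable closed loop has a Gaussian steady state and $\mathcal C>0$.

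For comparison, one might let a nonlinear source reach its steady state and then filter its output, as in [20]. The following bound shows that passive filtering cannot give the conclusion of Theorem 1, whatever the source. Its proof is in the spirit of the quantum Darmois–Skitovich theorem [21].

**Proposition 1.** *Let a field with finitely many channels be in a state which is invariant under time translations and is given by a density operator on each finite set of temporal modes. Then the probability of exactly one photon in any temporal mode is at most $(1+3^{-1/2})/2<0.79$.*

*Proof.* The overlap of a normalized mode function with its time translate is continuous and tends to zero at infinity. Choose a translate for which its modulus is $c=3^{-1/2}$. Let $\Pi$ and $\Pi'$ project onto one photon in the mode and in its translate, respectively.

Both projections commute with the total photon number of the two-mode span, and vanish on its vacuum. In the sector with $l+1$ photons, each has rank one. Their unit vectors have an overlap of modulus
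$$\big|c^{l+1}-l\,c^{l-1}(1-c^2)\big|=|2l-1|\,3^{-(l+1)/2}\le3^{-1/2}.$$
Hence $\Pi+\Pi'\le1+3^{-1/2}$. Time invariance gives $\langle\Pi\rangle=\langle\Pi'\rangle$. $\square$

In steady state, each mode of a stable passive linear filter is a temporal mode of its inputs. Its single-photon fidelity is therefore below $0.79$ for every such stationary source. With linear coherent feedback around the single junction above, the cavity's single-photon fidelity can be made arbitrarily close to one.

## References

[1] I. R. Petersen, "Guaranteed non-quadratic performance for quantum systems with nonlinear uncertainties," arXiv preprint, February 2014.

[2] I. R. Petersen, V. Ugrinovskii and M. R. James, "Robust stability of uncertain linear quantum systems," *Phil. Trans. R. Soc. A* 370, 5354, 2012.

[3] M. R. James, H. I. Nurdin and I. R. Petersen, "$H^\infty$ control of linear quantum stochastic systems," *IEEE Trans. Automat. Control* 53, 1787, 2008.

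[4] J. E. Gough, M. R. James and H. I. Nurdin, "Squeezing components in linear quantum feedback networks," *Phys. Rev. A* 81, 023804, 2010.

[5] K. Koga and N. Yamamoto, "Dissipation-induced pure Gaussian state," *Phys. Rev. A* 85, 022103, 2012.

[6] S. Lloyd and S. L. Braunstein, "Quantum computation over continuous variables," *Phys. Rev. Lett.* 82, 1784, 1999.

[7] L. Guo and V. Peano, "Engineering arbitrary Hamiltonians in phase space," arXiv:2302.04257.

[8] F. Verstraete, M. M. Wolf and J. I. Cirac, "Quantum computation and quantum-state engineering driven by dissipation," *Nature Physics* 5, 633, 2009.

[9] P. Zanardi, J. Marshall and L. Campos Venuti, "Dissipative universal Lindbladian simulation," arXiv:1506.04311.

[10] E.-J. Kuo, A. Motamedi, M. Hafezi and S. Mehraban, "The computational complexity of bosonic Lindbladian fixed points," arXiv:2611.25519.

[11] M. Mirrahimi et al., "Dynamically protected cat-qubits: a new paradigm for universal quantum computation," *New J. Phys.* 16, 045014, 2014.

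[12] J.-R. Souquet and A. A. Clerk, "Fock-state stabilization and emission in superconducting circuits using dc-biased Josephson junctions," *Phys. Rev. A* 93, 060301, 2016.

[13] M. Brunelli and O. Houhou, "Linear-and-quadratic reservoir engineering of non-Gaussian states," arXiv:1809.05266.

[14] Y. Liu and J. Li, "Engineering bosonic steady states through Fock-space currents," arXiv:2611.16431.

[15] K. Beauchard and E. Pozzoli, "Examples of small-time controllable Schrödinger equations," arXiv:2407.05698.

[16] M. J. Kastoryano, M. M. Wolf and J. Eisert, "Precisely timing dissipative quantum information processing," *Phys. Rev. Lett.* 110, 110501, 2013.

[17] F. Reiter and A. S. Sørensen, "Effective operator formalism for open quantum systems," *Phys. Rev. A* 85, 032111, 2012.

[18] E. B. Davies, "Markovian master equations," *Commun. Math. Phys.* 39, 91, 1974.

[19] A. M. Chebotarev and F. Fagnola, "Sufficient conditions for conservativity of minimal quantum dynamical semigroups," *J. Funct. Anal.* 153, 382, 1998.

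[20] I. Strandberg, Y. Lu, F. Quijandría and G. Johansson, "Numerical study of Wigner negativity in one-dimensional steady-state resonance fluorescence," arXiv:1909.02395.

[21] J. Cuesta, "A stable quantum Darmois–Skitovich theorem," *J. Math. Phys.* 61, 022201, 2020.
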